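# Unlabeled Networks: Short Proofs for Graph Space Curvature and the Align All and Compute Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph Space is the quotient of a Euclidean space of adjacency arrays by node permutations. Calissano, Feragen and Vantini showed that its curvature is unbounded from above. We give a short proof, for any number $n\ge2$ of nodes and Euclidean node and edge attributes, by comparing a single loop with a single edge. The proof applies at every graph with a nontrivial automorphism. We also reprove their two convergence theorems for the Align All and Compute algorithm, run with exact alignment and zero tolerance. For independent samples from an absolutely continuous law, one translation argument shows that the algorithm almost surely ends at a local minimum, both for the Fréchet mean and for the first geodesic principal component.

*Keywords:* Graph Space, Quotient Space, Alexandrov Curvature, Fréchet Mean, Geodesic Principal Components

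## 1 Introduction

When the networks in a population share no node labels, each observation is an adjacency matrix known only up to a permutation. Jain and Obermayer (2009) modelled such data in a quotient of Euclidean space, and Jain (2015) and Kolaczyk et al. (2017) studied averages in this setting. Calissano, Feragen and Vantini (2020), hereafter CFV, proved that the quotient, called Graph Space, has no upper curvature bound (their Theorem 4). This obstructs the usual convergence proofs of nonlinear statistics. They therefore proposed the Align All and Compute (AAC) algorithm, with guarantees for the Fréchet mean and the first geodesic principal component (their Theorems 6 and 7). Our numbering and comparisons refer to their 2020 report; we have not compared with the proofs in the journal version (Calissano et al., 2024).

CFV rule out curvature bounds by finding nearby points joined by two geodesics, as Bauer et al. (2026) do for Gromov–Wasserstein spaces. We keep this strategy. The closest relative of our construction is Example 2.4 of Mixon et al. (2026), in which two orthogonal vectors have two Fréchet means modulo sign. For the mean, AAC is a form of generalized Procrustes analysis (Gower, 1975), and Jain (2015) showed that its limit points satisfy necessary optimality conditions. The descent argument for finite termination, and the reduction of local optimality to the absence of ties, are taken from CFV.

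This paper simplifies the remaining steps, using the fact that permutations never mix diagonal and off-diagonal entries.

- **Curvature.** CFV use a pair of graphs for which a matching that changes node attributes costs as much as one that changes edge attributes. The optimality of these matchings, also after attaching the pair to an arbitrary graph, is left to figures. We perturb one diagonal entry and one off-diagonal entry. These stay orthogonal under every permutation, so all the competing matchings have the same cost. There are no weights to balance and no matchings to compare.
- **Convergence.** For the mean, CFV exclude ties by a gradient computation and the submersion theorem. For principal components they refer back to that argument, although its computation uses the explicit formula for the mean. We translate the whole sample instead. A tie then becomes a nontrivial quadratic equation in the translation vector, for means and principal lines alike.

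Section 2 fixes notation, Section 3 proves the curvature theorem, and Section 4 states the convergence theorem, whose proof is in the Appendix. No result of CFV is used.

## 2 Graph Space

Fix $n\ge2$ and $p\ge1$. A graph on $n$ nodes with attributes in $\mathbb R^p$ is represented by an array $x\in X=(\mathbb R^p)^{n\times n}$, with node attributes on the diagonal and edge attributes off it. Smaller graphs are padded with *null nodes*, whose rows and columns vanish. We give $X$ the Euclidean norm.

The group $T$ of node permutations acts orthogonally on $X$ by permuting rows and columns simultaneously. *Graph Space* is $X/T$, with projection $\pi(x)=[x]$ and metric
$$d_{X/T}([x],[y])=\min_{t\in T}\|tx-y\|.$$
The stabilizer $T_x=\{t\in T: tx=x\}$ is the automorphism group of $x$.

Fix a unit vector of $\mathbb R^p$, and let $E_{ab}$ be the array with this vector in position $(a,b)$ and zeros elsewhere. Thus $tE_{ab}=E_{t(a)t(b)}$.

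**Example 1.** Compare the loop $E_{11}$ with the edge $E_{12}$. For every $t\in T$,
$$\|tE_{11}-E_{12}\|=\sqrt2\qquad\text{and}\qquad t(E_{11}+E_{12})\neq E_{22}+E_{12}.\tag{1}$$
The first statement holds because $tE_{11}$ is diagonal. In the second, equality would require $t(1)=2$ on the diagonal and $t(1)=1$ off it.

## 3 On the geometry of Graph Space

### 3.1 Distances and geodesics

If $\|y-z\|=d_{X/T}([y],[z])$, the segment from $y$ to $z$ projects isometrically onto a geodesic. Indeed, $\pi$ does not increase distances, and if it decreased one along the segment, the triangle inequality would give $d_{X/T}([y],[z])<\|y-z\|$. In particular, $X/T$ is a geodesic space.

Near a given graph, only its automorphisms compete as matchings. This is a standard property of finite group actions (see, e.g., Mixon et al., 2026, Section 2.4).

**Lemma 1.** *Let $x\in X$. For all sufficiently small $\varepsilon>0$ and all $u,v\in X$ of norm at most $\varepsilon$,*
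$$d_{X/T}([x+u],[x+v])=\min_{t\in T_x}\|tu-v\|.\tag{2}$$

*Proof.* Take $\varepsilon$ so small that $\|tx-x\|>4\varepsilon$ for all $t\notin T_x$. Such a $t$ gives $\|t(x+u)-(x+v)\|>2\varepsilon\ge\|u-v\|$, so it does worse than the identity. □

### 3.2 Unbounded curvature

A space has *curvature $\le\kappa$ in the sense of Alexandrov* if every point has a $CAT(\kappa)$ neighborhood. We need one property of $CAT(\kappa)$ spaces: points at distance less than $D_\kappa$ are joined by a unique geodesic (Bridson and Haefliger, 1999, Proposition II.1.4). Here $D_\kappa\in(0,\infty]$ is the diameter of the model surface of curvature $\kappa$.

**Theorem 2** (Unbounded curvature)**.** *Let $n\ge2$, and let $x\in X$ have a nontrivial automorphism. Then every ball about $[x]$ contains two distinct, arbitrarily short geodesics with the same endpoints. Consequently:*

1. *$X/T$ does not have curvature $\le\kappa$ for any $\kappa\in\mathbb R$.*
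2. *For any graph $[x]$ on $n_0$ nodes, any $n\ge n_0+2$ and any $R>0$, the ball $B([x],R)\subset X/T$ contains two graphs joined by two distinct geodesics.*

*Proof.* Number the nodes so that some $\sigma\in T_x$ sends $1$ to $2$. For small $\varepsilon>0$, put
$$y=x+\varepsilon E_{11},\qquad \sigma y=x+\varepsilon E_{22},\qquad z=x+\varepsilon E_{12}.$$
By (2) and the first part of (1),
$$d_{X/T}([y],[z])=\sqrt2\,\varepsilon=\|y-z\|=\|\sigma y-z\|.$$
So the segments from $y$ to $z$ and from $\sigma y$ to $z$ both project to geodesics from $[y]$ to $[z]$, and both stay within distance $\varepsilon$ of $[x]$. Their midpoints
$$\left[x+\tfrac\varepsilon2(E_{11}+E_{12})\right]\qquad\text{and}\qquad\left[x+\tfrac\varepsilon2(E_{22}+E_{12})\right]$$
are distinct, by (2) and the second part of (1).

Since $\varepsilon$ is arbitrarily small, no neighborhood of $[x]$ is $CAT(\kappa)$. Taking $x=0$ gives statement 1. In statement 2, exchanging two null nodes is a nontrivial automorphism. □

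Statements 1 and 2 are Theorem 4 of CFV, with an explicit number of nodes.

**Remark 1.** The hypotheses are sharp. For $n=1$ the space is Euclidean. If $T_x$ is trivial, (2) shows that a small ball about $[x]$ is isometric to a Euclidean ball. Thus Graph Space has a local upper curvature bound exactly at the graphs without symmetry. Finally, a graph with no symmetry and no null nodes acquires no symmetry from one null node, so $n_0+2$ cannot be lowered in general.

## 4 Statistics

We treat the mean and the first principal component together. Fix $q\in\{0,1\}$ and let $L$ range over the $q$-dimensional affine subspaces of $X$, that is, over points or over lines, with their usual topology. For representatives $\mathbf x=(x_1,\dots,x_k)$ of a sample $[x_1],\dots,[x_k]$, put
$$C(\mathbf x,L)=\sum_{i=1}^k d_X(x_i,L)^2,\qquad F(L)=\sum_{i=1}^k\min_{t\in T}d_X(tx_i,L)^2=\sum_{i=1}^k d_{X/T}([x_i],\pi(L))^2.$$
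For $q=0$, $F$ is the Fréchet function. For $q=1$, the sets $\pi(L)$ are the *generalized geodesics*, and a minimizer of $F$ is a *first geodesic principal component* (Huckemann et al., 2010; CFV). The sets $\pi(L)$ correspond to the $T$-orbits of subspaces and carry the quotient topology. As $F$ is $T$-invariant, local minimality at $L$ and at $\pi(L)$ are equivalent.

**Definition 1.** A representative $x_i$ is in *optimal position* with respect to $L$ if $d_X(x_i,L)\le d_X(tx_i,L)$ for all $t\in T$. A *fit* of $\mathbf x$ is a minimizer of $C(\mathbf x,\cdot)$.

For $q=0$ the fit is the mean $\bar x$. For $q=1$ the fits are given by ordinary PCA: they are the lines through $\bar x$ along a top eigenvector of $S=\sum_i(x_i-\bar x)(x_i-\bar x)^\top$.

> **Algorithm 1: AAC**
>
> Start from any representatives $\mathbf x^0$ and a fit $L^0$ of them. Write $c_j=C(\mathbf x^j,L^j)$. For $j=0,1,\dots$:
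>
> 1. Choose representatives $\mathbf x^{j+1}$ in optimal position with respect to $L^j$.
> 2. Choose a fit $L^{j+1}$ of $\mathbf x^{j+1}$.
> 3. If $c_{j+1}=c_j$, return $\pi(L^j)$.

As in the proofs of CFV, alignment is exact and the iteration runs until the cost stops decreasing. Remark 2 in the Appendix relates this rule to tests on successive estimates. The cases $q=0$ and $q=1$ of the next result are their Theorems 6 and 7.

**Theorem 3.** *For every sample, Algorithm 1 stops within $(n!)^k$ rounds. Suppose further that $[x_1],\dots,[x_k]$ are drawn independently from a law $\eta$ that is absolutely continuous with respect to $\pi_*m$, where $m$ is Lebesgue measure on $X$. Then, with probability 1, the output is a local minimum of $F$, for every initialization and all choices made in steps 1 and 2.*

*Proof.* The proof is given in the Appendix. □

## 5 Discussion and conclusion

A nontrivial permutation moves both a loop and an edge, and never turns one into the other. In Theorem 2, this produces two geodesics near every symmetric graph. In Theorem 3, it provides two independent directions of displacement, and a point or a line cannot absorb both.

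The proofs also apply to undirected graphs, with $X$ the space of symmetric arrays, when $n\ge3$. It suffices to replace $E_{12}$ by $(E_{13}+E_{31})/\sqrt2$ throughout, since a permutation sending $1$ to $2$ cannot preserve $\{1,3\}$. We make no claim about global optimality, higher principal components, inexact matching, or early stopping at a positive tolerance.

## Appendix: Proof of Theorem 3

The almost sure statement rests on one lemma, which we prove last.

**Lemma 4.** *Let $k\ge2$. For Lebesgue almost every $\mathbf x\in X^k$, the fit $L$ is unique, and $d_X(tx_i,L)\ne d_X(x_i,L)$ for all $i$ and all $t\in T\setminus\{\mathrm{id}\}$.*

*Proof of Theorem 3.* By construction,
$$c_{j+1}\le C(\mathbf x^{j+1},L^j)=F(L^j)\le C(\mathbf x^j,L^j)=c_j.\tag{3}$$
The number $c_j$ is determined by $\mathbf x^j$, so it takes at most $(n!)^k$ values. Hence the algorithm stops within that many rounds. In the last round equality holds throughout (3), so every $x_i^j$ is in optimal position with respect to $L^j$.

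If $k=1$, then $F(L^j)=0$ and we are done. Otherwise, consider the union of the $T^k$-translates of the exceptional set in Lemma 4. It is null and $T^k$-invariant, so its image in $(X/T)^k$ is null for $(\pi_*m)^{\otimes k}$, and therefore for $\eta^{\otimes k}$. Thus, with probability 1, the conclusion of the lemma holds for every choice of representatives. In the last round we then have
$$d_X(x_i^j,L^j)<d_X(tx_i^j,L^j)\qquad\text{for all $i$ and all }t\ne\mathrm{id}.\tag{4}$$
These finitely many strict inequalities persist for all $L$ near $L^j$. For such $L$,
$$F(L)=C(\mathbf x^j,L)\ge C(\mathbf x^j,L^j)=F(L^j).\qquad\square$$

*Proof of Lemma 4.* We use twice that a nonzero real polynomial vanishes only on a null set.

Uniqueness is clear for $q=0$. For $q=1$ it follows from the classical fact that the nonzero eigenvalues of $S$ are generically distinct (Okamoto, 1973), whose proof we recall. Let $N=\dim X$ and $r=\min(k-1,N)$. Since $S$ has rank at most $r$, its characteristic polynomial is $\lambda^{N-r}g(\lambda)$ with $g$ monic of degree $r$. The discriminant of $\lambda g(\lambda)$ is a polynomial in $\mathbf x$, and it is nonzero when the centered data matrix has nonzero singular values $1,\dots,r$. Off its zero set the top eigenvalue is simple, so the fit is unique and continuous in $\mathbf x$.

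Now use the linear coordinates $x_i=w_i+v$, where $\sum_iw_i=0$ and $v\in X$. The matrix $S$ depends only on $\mathbf w=(w_1,\dots,w_k)$. Fix $\mathbf w$, outside the above zero set if $q=1$. The fit is then $L=v+W$, where the $q$-dimensional linear subspace $W$ does not depend on $v$. With $P$ the orthogonal projection onto $W^\perp$, a tie $d_X(tx_i,L)=d_X(x_i,L)$ reads
$$\|Ptw_i+P(t-I)v\|^2=\|Pw_i\|^2.\tag{5}$$

Let $t\neq\mathrm{id}$, say $t(1)=2$. Then $(t-I)E_{11}$ is nonzero and diagonal, while $(t-I)E_{12}$ is nonzero and off-diagonal. So $t-I$ has rank at least $2$. Since $\dim\ker P=q\le1$, it follows that $P(t-I)\ne0$.

Equation (5) therefore has a nonzero quadratic part in $v$, and it holds only for a null set of $v$. Fubini's theorem and a finite union over $i$ and $t$ finish the proof. □

**Remark 2.** CFV phrase their stopping tests through successive estimates.

For $q=0$, the test $L^{j+1}=L^j$ is equivalent to step 3. Equal costs give equal means, by (3) and uniqueness of the mean. Equal means give equal costs, because $c_j=\sum_i\|x_i\|^2-k\|L^j\|^2$.

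For $q=1$ and $k\ge2$, (4) shows that almost surely the representatives no longer change once step 3 applies. The same is true for every sample if a representative already in optimal position is always kept. With a deterministic PCA routine, all the computed components are then constant as well.
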